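# The Hungarian Method with Few Distinct Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The *profile* of a bipartite graph with edge costs lists the minimum cost of a matching of each cardinality. Gabow's nonscaling version of the Hungarian method spends one round, a search plus a cardinality matching, on each distinct slope of the profile. We determine the worst-case number of rounds, within a constant factor, for $n$ vertices and integral costs in $[0,N]$. For two distinct costs it is the familiar $\Theta(\sqrt n)$. For three it is $\Theta(\min(\sqrt{nN},\,n/\sqrt{\log n}))$. For four or more it is $\Theta(\min(\sqrt{nN},\,n))$. The bound $O(n/\sqrt{\log n})$ holds for any three real costs, and is proved with a Riesz product.

The examples also limit every algorithm that computes the profile. Let $h$ be the applicable bound above, let $m$ be the number of edges, and let $N$ be a fixed power of $n$. The profile can be found in time $m^{1+o(1)}h$, and under the $k$-Cycle Hypothesis no polynomial factor can be saved on sparse graphs. With no hypothesis, the two-party communication complexity of the profile is $nh$, within logarithmic factors.

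## 1. Introduction.

Let $G$ be a bipartite graph with $n$ vertices, $m$ edges and edge costs $c(e)$. Let $\nu$ be the size of a maximum matching. For $0\le k\le\nu$ let $C(k)$ be the least cost of a matching with $k$ edges. The function $C$ is the *profile* of $G$, and the numbers $s_k=C(k)-C(k-1)$ are its *slopes*. Write $\sigma(G)$ for the number of distinct slopes. (Maximum weight problems are covered by taking $c=N-w$.)

Gabow (1984) speeds up the Hungarian method by following each search with a cardinality matching on the tight edges. Call these two steps a *round*. He uses rounds in two ways. Combined with scaling they find an optimum complete matching in $O(n^{3/4}m\log N)$ time. For very small $N$ he omits scaling and starts from uniform dual variables. That algorithm passes through an optimum matching of every cardinality, and it takes exactly $\sigma(G)$ rounds. His analysis gives $\sigma(G)=O(\sqrt{nN})$.

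The bound for a single optimum matching has since been improved, by Gabow and Tarjan (1989) and eventually to $m^{1+o(1)}$ for polynomially bounded costs (Chen et al., 2022). This leaves no room for a polynomial lower bound. The profile has not shared in these gains. Scaling handles one prescribed cardinality (Gabow, 1984; Ramshaw and Tarjan, 2012), whereas the Hungarian method handles all of them in one run (see Rosenmann, 2021). The whole profile is needed in partial optimal transport (Angrick et al., 2026). Up to sign, its slopes are the singular values of max-plus algebra (Hook, 2015).

This paper asks two questions. Rounds are few when the costs are small. Are they also few when the costs merely take few values? And can some other method compute the profile without paying for every round?

Let $S_d(n,N)$ be the largest value of $\sigma(G)$ over bipartite graphs with at most $n$ vertices and at most $d$ distinct costs, all integers in $[0,N]$. Here $n\ge2$ and $N\ge1$. We prove $S_d(n,N)=\Theta(h_d(n,N))$ for the function $h_d$ of Figure 1.

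| Distinct costs $d$ | Upper bound from Gabow's analysis | Exact order $h_d(n,N)$ |
|---|---|---|
| 2 | $\sqrt n$ | $\sqrt n$ (known) |
| 3 | $\min(\sqrt{nN},\,n)$ | $\min(\sqrt{nN},\,n/\sqrt{\lg n})$ |
| 4 or more | $\min(\sqrt{nN},\,n)$ | $\min(\sqrt{nN},\,n)$ |

*Figure 1. Worst-case number of rounds.*

The first entry is attained by disjoint alternating paths, as in the examples of Even and Tarjan (1975) and Gabow (1984). Disjoint paths also attain $\min(\sqrt{nN},n)$ if the number of distinct costs is unlimited. We know of no earlier tight bound for a fixed $d\ge3$. Figure 1 shows that four costs are as bad as any number of costs. Three costs are equally bad for $N\le n/\log n$, and beyond that point larger numbers do no further harm.

Section 2 reviews the Hungarian method. Section 3 constructs the worst-case graphs. Their nearest relatives are the networks of Zadeh (1973) and Disser and Skutella (2015), where flow moves back and forth and the augmenting path costs count upward. Those networks use exponentially large capacities and an unbounded number of costs.

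Section 4 proves the upper bound for three costs. It applies a periodic test function to the dual variables. The function is built from a Riesz product, the tool used by Halász (1981) to reprove Schmidt's theorem (1972) on irregularities of distribution.

Section 5 answers the second question. Under the $k$-Cycle Hypothesis the profile of a sparse graph needs time $m\,n^{1/2-o(1)}$ for costs 0 and 1, and $m\,n^{1-o(1)}$ for three integral costs in $[0,n]$. So under that hypothesis Gabow's scaling bound cannot be extended to the profile, and the original Hungarian method is nearly optimal on sparse graphs with only three costs. Hypotheses of this kind can fail (Alman and Vassilevska Williams, 2026), so we also prove an unconditional version for communication. The closest earlier lower bound known to us is the reduction of Angrick et al. (2026) from $(\min,+)$-convolution to a bottleneck version of the profile.

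Section 6 carries Figure 1 over to 0-1 networks.

## 2. Rounds and slopes.

Consider a bipartite graph with vertex sets $V_1,V_2$ and nonnegative costs. An edge is written $uv$ with $u\in V_1$. This section records the standard facts that we need.

The Hungarian method maintains a matching $M$, a number $\lambda$ and a vertex potential $p$ such that

(a) $0\le p\le\lambda$, with $p=0$ on the free vertices of $V_1$ and $p=\lambda$ on the free vertices of $V_2$;

(b) $p(v)-p(u)\le c(uv)$ for every edge, with equality on $M$.

An edge with equality is *tight*. By (b), any matching costs at least the total potential of its vertices in $V_2$ minus that of its vertices in $V_1$. By (a), $M$ minimizes this quantity among matchings of its cardinality. So $M$ has minimum cost for its cardinality.

Initially $M$ is empty and $\lambda=p=0$. Suppose $M$ is not maximum and there is no tight augmenting path. Let $Z$ be the set of vertices reachable from free vertices of $V_1$ by tight alternating paths. Raise $\lambda$ and all potentials outside $Z$ at the same rate, until $Z$ grows. This preserves (a) and (b). A *search* repeats this adjustment until a tight augmenting path exists. The rest of the round augments along tight paths until none is left.

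Each augmentation adds $\lambda$ to the cost, and $\lambda$ increases strictly from one round to the next. Thus $0\le s_1\le\dots\le s_\nu$, the profile is convex, and there are $\sigma(G)$ rounds. Let $M_k$ be the matching after the $k$th augmentation, and $p_k$ the potential when that augmentation is made. We have shown the following.

**Lemma 2.1.** For $1\le k\le\nu$:

(i) The edges of $M_{k-1}$ and $M_k$ are tight for $p_k$.

(ii) $M_k$ covers the vertices of $M_{k-1}$ and two more, $u\in V_1$ and $v\in V_2$, with $p_k(u)=0$ and $p_k(v)=s_k$.

(iii) At every vertex, $0\le p_1\le\dots\le p_k\le s_k$. ∎

If the costs lie in $[0,N]$ then
$$\sum_k s_k=C(\nu)\le nN/2. \tag{1}$$
For integral costs the left side is at least $\sigma(\sigma-1)/2$. Hence
$$\sigma(G)\le\min(n/2,\ \sqrt{nN}+1). \tag{2}$$

Replacing each cost $c$ by $ac+b$, with $a>0$, does not change $\sigma$. So two distinct costs may be taken as $0,1$, and (2) gives $\sigma\le\sqrt n+1$. Three distinct costs may be taken as $0,\alpha,1$ with $0<\alpha<1$.

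## 3. Worst-case graphs.

This section proves the lower bounds of Figure 1. We first build a graph with many slopes and unrestricted costs. Then we replace its edges by paths that use only the permitted costs.

Let $W$ be a set of nonnegative integers that contains 0 and has largest element $B\ge1$. Let $\ell(x)$ be the least number of terms needed to write $x$ as a sum of elements of $W$ and their negatives, with repetitions allowed. In all our applications $\ell(x)$ is finite for every integer $x$.

### 3.1. A counter.

A *ladder* is an infinite sequence of integers $1=\rho_1<\rho_2<\cdots$ with $\rho_{j+1}\le2\rho_j$. Given a ladder and a positive integer $h$, the *counter* $Q$ has vertices $u_1,\dots,u_h$ and $v_1,\dots,v_h$. It contains edge $u_av_b$ when, for some $j$,
$$a+b-1=\rho_j\quad\text{and}\quad|a-b|<\rho_{j+1}-\rho_j .$$
This edge costs $a+b-1+2B$. Define
$$\Lambda=\sum_{\rho_j<2h}(\rho_{j+1}-\rho_j)\,\ell(\rho_j).$$

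For fixed $j$ the parity of $a-b$ is fixed, so there are at most $\rho_{j+1}-\rho_j$ edges with that $j$. Also $\ell(\rho_j+2B)\le3\ell(\rho_j)$. Therefore
$$\sum_{e\in Q}\ell(c(e))\le3\Lambda. \tag{3}$$
Note also that $h\le\Lambda$.

**Lemma 3.1.** Let $0\le k\le h$. A matching of $Q$ with $k$ edges costs at least $k^2+2Bk$. Equality holds exactly when it covers $u_1,\dots,u_k,v_1,\dots,v_k$. Such a matching exists.

**Proof.** The cost of a matching is $2Bk$ plus the sum of $i-\frac12$ over the indices $i$ of its $2k$ vertices. This gives the first two assertions.

The third follows by induction on $k$. For $k\ge1$ choose $j$ with $\rho_j\le2k-1<\rho_{j+1}$. Since $2k\le\rho_{j+1}\le2\rho_j$, the number $k'=\rho_j-k$ satisfies $0\le k'<k$. For $k'<a\le k$ match $u_a$ to $v_b$, where $b=k+k'+1-a$. These pairs are edges, since $a+b-1=\rho_j$ and
$$|a-b|\le k-k'-1=2k-1-\rho_j<\rho_{j+1}-\rho_j .$$
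They cover the indices in $(k',k]$ on both sides. The indices up to $k'$ are covered by induction. ∎

The same induction is used by Greenfield and Greenfield (1998) to pair up integers with prime sums.

### 3.2. Replacing edges by paths.

An edge can be simulated by an odd path whose alternating sum of costs is the cost of the edge. The difficulty is that a matching may use only part of the path. A suitable ordering of the costs makes this unprofitable.

**Lemma 3.2.** Let $G$ be a bipartite graph in which each cost is 0 or an integer at least $2B$. Each edge $e$ of positive cost can be replaced by a path of odd length less than $2\ell(c(e))$, with costs in $W$, so that the new graph $G^*$ has the following property. There are numbers $\kappa,\gamma$, determined by the paths alone, such that a maximum matching of $G^*$ has $\kappa+\nu$ edges, and its profile satisfies
$$C^*(\kappa+k)=\gamma+C(k)$$
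whenever $0\le k\le\nu$ and $s_j\ge2B$ for all $j>k$.

**Proof.** Write $c(e)$ as a sum of $\ell(c(e))$ signed elements of $W$, and order the terms as follows. While a negative term remains, take a negative term if the running total is at least $B$, and a positive term otherwise. (A positive term is available, since the final total is at least $2B$.) Then take the remaining positive terms.

The running total stays in $[0,2B)$ until the negative terms are used up, and afterwards it rises to $c(e)$. Thus

(∗) the running total always lies in $[0,c(e)]$, and any block of consecutive terms sums to at least $-2B$.

The first and last terms are positive. Insert a zero between any two neighbors of the same sign, so that signs alternate. The absolute values of the terms are the costs along the path $P_e$. Call its edges *odd* or *even* by position. The even edges match the interior vertices of $P_e$. Let $\kappa$ and $\gamma$ be the number and total cost of the even edges of all paths.

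A matching $M$ of $G$ has an *image* in $G^*$. The image consists of the zero-cost edges of $M$, the odd edges of $P_e$ for $e\in M$, and the even edges of $P_e$ for $e\notin M$. It has $\kappa+|M|$ edges and costs $\gamma+c(M)$. So $C^*(\kappa+k)\le\gamma+C(k)$.

Conversely let $M^*$ be a matching of $G^*$ with $\kappa+k$ edges. Consider a path $P_e$ whose odd edges are not all in $M^*$. The odd edges in $M^*$ and the even edges not in $M^*$ form disjoint proper subpaths of $P_e$. Such a subpath can end in an odd edge only at an end of $P_e$. On each subpath replace the odd edges by the even ones. There are two cases.

If the subpath contains an end of $P_e$, the cardinality is unchanged. The cost decreases by a prefix sum or a suffix sum of the terms, and this is nonnegative by (∗).

Otherwise the cardinality increases by one. By (∗) the cost increases by at most $2B$.

After all replacements we have the image of a matching of $G$ with $k+t$ edges, for some $t\ge0$. In particular $k\le\nu$. If $s_j\ge 2B$ for all $j>k$, then
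$$c(M^*)\ \ge\ \gamma+C(k+t)-2Bt\ \ge\ \gamma+C(k).\qquad∎$$

### 3.3. The choice of costs.

It remains to make $\Lambda$ small. A rung $\rho_j$ that serves many edges must have a short expansion, while a rung that serves few edges can afford a long one.

**Lemma 3.3.** For $d\ge2$, $n\ge2$ and $N\ge1$ there are a set $W\subseteq[0,N]$ of at most $d$ costs, a ladder, and an even integer $h=\Theta(h_d(n,N))$ such that $\Lambda=O(n)$.

**Proof.** In each case the ladder climbs to $B$ and continues with $2B,3B,\dots$. Take $h=2\lceil\sqrt{nB}\,\rceil$. Since $\ell(tB)\le t$, the multiples of $B$ contribute at most
$$\sum_{t<2h/B}tB\le 4h^2/B=O(n)$$
to $\Lambda$. It remains to treat the rungs below $B$.

*Two costs.* Take $W=\{0,1\}$. There are no such rungs.

*Three costs.* Let $F_0=F_1=1$ and $F_{j+1}=F_j+F_{j-1}$. Choose the largest $r$ with $F_r\le\min(N,n/\lg n)$. Take $W=\{0,F_{r-1},F_r\}$, and begin the ladder with $F_1,\dots,F_r=B$.

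Let $\varphi$ be the golden ratio. Since $F_j=F_{j+2}-F_{j+1}$, induction on $i$ gives $\ell(F_{r-i})\le\varphi^i$. For $i\ge1$ the gap above $F_{r-i}$ is at most $\varphi^{r-i}$. So each rung below $B$ contributes at most $\varphi^r=O(B)$. The total is $O(B\log 2B)=O(n)$.

*Four or more costs.* Let $T_{-1}=0$, $T_0=T_1=1$ and $T_{j+1}=T_j+T_{j-1}+T_{j-2}$. Note that $T_j<T_{j+1}\le2T_j$ for $j\ge1$. Choose the largest $r$ with $T_r\le\min(N,n)$. Take $W=\{0,T_{r-2},T_{r-1},T_r\}$, and begin the ladder with $T_1,\dots,T_r=B$.

The polynomial $x^3-x^2-x-1$ has one real root $\theta\approx1.84$ and two complex conjugate roots. The product of the roots is 1, so the complex roots have modulus $\theta^{-1/2}$. In particular $T_j=\Theta(\theta^j)$.

Running the recurrence backwards expresses $T_{r-i}$ as an integral combination of $T_r,T_{r-1},T_{r-2}$. As functions of $i$, the coefficients satisfy the reversed recurrence. Its characteristic roots are the reciprocals of the three roots above. Hence $\ell(T_{r-i})=O(\theta^{i/2})$. The rungs below $B$ contribute
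$$O\Big(\sum_i\theta^{r-i}\theta^{i/2}\Big)=O(B)=O(n).$$

In each case $B$ is within a factor 2 of the limit imposed on it. So $h=\Theta(h_d(n,N))$. ∎

The expansions in this proof are explicit, and they can be used in place of shortest ones. So the graph $Q^*$ given by Lemma 3.2 can be built in $O(n)$ time. By (3) it has $O(n)$ vertices and edges.

By Lemma 3.1 the slopes of $Q$ are $2k-1+2B$ for $1\le k\le h$. All exceed $2B$, so by Lemma 3.2 all are slopes of $Q^*$. Dividing $n$ by a constant gives the lower bounds.

**Theorem 3.1.** For $d\ge2$, $n\ge2$ and $N\ge1$ there is a bipartite graph with at most $n$ vertices, $O(n)$ edges, a complete matching and at most $d$ distinct integral costs in $[0,N]$, whose profile has $\Omega(h_d(n,N))$ distinct slopes. ∎

## 4. Three costs.

Consider a bipartite graph with costs in $\{0,\alpha,1\}$. This section shows that $\sigma(G)=O(n/\sqrt{\log n})$, with a constant independent of $\alpha$. The Fibonacci construction spends $\Theta(B)$ vertices at each of $\Theta(\log B)$ levels, and one might hope to save by sharing vertices between levels. The bound shows that no such saving is possible.

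Write $\|t\|$ for the distance from $t$ to the nearest integer.

### 4.1. Test functions.

A *test function* is a continuous real function $\Phi$ with period 1 and $\Phi(0)=0$. Let $V(\Phi)$ be the total variation on $[0,1]$ of
$$g(t)=\Phi(t+\alpha)-\Phi(t).$$

**Lemma 4.1.** For any test function $\Phi$ and positive integer $L$,
$$\sum_{k:\ s_k\le L}\Phi(s_k)\ \le\ nL\,V(\Phi).$$

**Proof.** Put $V=V(\Phi)$. The function $g$ is continuous and has mean zero, so $|g|\le V$. For a matching $M$ and a potential $p$ define
$$\Psi(M,p)=\sum_{uv\in M}\big(\Phi(p(v))-\Phi(p(u))\big).$$
By Lemma 2.1(ii), $\Phi(s_k)=\Psi(M_k,p_k)-\Psi(M_{k-1},p_k)$. Let $K$ be the number of indices $k$ with $s_k\le L$; we may assume $K\ge1$. Then
$$\sum_{k\le K}\Phi(s_k)=\Psi(M_K,p_K)+\sum_{k=1}^{K-1}\big(\Psi(M_k,p_k)-\Psi(M_k,p_{k+1})\big).$$

By Lemma 2.1(i), each matching on the right is tight for the accompanying potential. A tight edge of cost 0 or 1 contributes nothing to $\Psi$. A tight edge $uv$ of cost $\alpha$ contributes $g(p(u))$. So the first term is at most $KV$.

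The remaining sum is at most
$$\sum_u\ \sum_{k=1}^{K-1}\big|g(p_k(u))-g(p_{k+1}(u))\big|,$$
where $u$ ranges over the $K$ vertices of $V_1$ covered by $M_K$. By Lemma 2.1(iii), the values $p_k(u)$ move monotonically through $[0,L]$. So each inner sum is at most $LV$. The total is at most $K(L+1)V\le nLV$. ∎

As an illustration take integral costs $0,1,B$, so that $\alpha=1/B$ after normalizing. The function $\Phi(t)=B\|t\|$ has $V(\Phi)=4$. On the multiples of $1/B$ in $[0,L]$ it takes nonnegative integral values, each at most $2L$ times. So the lemma allows only $O(L\sqrt n)$ distinct slopes in $[0,L]$. By (1), at most $n/(2L)$ slopes are larger. Choosing $L=\lceil n^{1/4}\rceil$ gives $\sigma(G)=O(n^{3/4})$ for these costs, however large $B$ is.

### 4.2. A test function for every ratio.

In general we need a test function with bounded $V(\Phi)$ that is large on most possible slopes. It must also be nonnegative, since a slope can be repeated many times.

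**Lemma 4.2.** Let $\alpha=A/B$ in lowest terms, with $0<\alpha<1$. There is a test function $\Phi\ge0$ with $V(\Phi)\le4\pi$ such that
$$\Phi(b/B)\ge\frac{\lg B}{720}$$
for all but at most $3B^{119/120}$ of the integers $b\in[0,B)$.

**Proof.** Replacing $\alpha$ by $1-\alpha$ changes $g(t)$ to $-g(t-\alpha)$, which has the same variation. So assume $\alpha\le\frac12$.

*Step 1. Choose frequencies.* Let $1=q_0<q_1<\dots<q_r=B$ be the denominators of the continued fraction convergents of $\alpha$. We use two standard facts (Khinchin, 1964):
$$q_{j+2}\ge2q_j,\qquad\qquad \frac1{2q_{j+1}}\le\|q_j\alpha\|\le\frac1{q_{j+1}}\quad(0\le j<r).$$

The ratios $q_{j+1}/q_j$ have product $B$. So for some residue class of $j$ modulo 15 their product is at least $B^{1/15}$. List the pairs $(q_j,q_{j+1})$ of this class in increasing order as $(x_1,y_1),\dots,(x_w,y_w)$. Then $x_i<y_i\le B$, and
$$x_{i+1}\ge128\,y_i,\qquad \frac1{2y_i}\le\|x_i\alpha\|\le\frac1{y_i},\qquad \prod_i\frac{y_i}{x_i}\ge B^{1/15}. \tag{4}$$

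For a nonzero vector $e\in\{-1,0,1\}^w$ put $\tau_e=\sum_j e_jx_j$. Let $i$ and $l$ be the first and last indices where $e$ is nonzero. By (4) and the triangle inequality,
$$|\tau_e|\ge x_l\Big(1-\frac1{127}\Big)\ge\frac{x_l}2,\qquad \|\tau_e\alpha\|\ge\frac1{2y_i}-\frac1{127\,y_i}\ge\frac1{4y_i}.$$
Since $|\sin\pi t|\ge2\|t\|$, the number $D_e=\tau_e\sin(\pi\tau_e\alpha)$ is nonzero. Moreover
$$|D_e|\ \ge\ \frac{x_l}{4y_i}\ \ge\ \frac{128^{\,l-i}}4\qquad\text{if } l>i. \tag{5}$$

*Step 2. Define $\Phi$.* Let $\eta_i=\pm1$ be the sign of $\sin(\pi x_i\alpha)$. Let $\beta_e$ be the product of $\eta_j/2$ over the indices $j$ with $e_j\ne0$. The Riesz product
$$R(t)=\prod_i(1+\eta_i\cos2\pi x_it)=1+\sum_{e\ne0}\beta_e\cos2\pi\tau_et$$
is nonnegative. Its mean is 1, because no $\tau_e$ vanishes. Define the test function
$$\Phi(t)=\sum_{e\ne0}\frac{\beta_e}{D_e}\,\sin^2\pi\tau_et .$$

The identity $\sin^2(a+b)-\sin^2(a-b)=\sin2a\,\sin2b$ gives
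$$g(t-\alpha/2)=\sum_{e\ne0}\frac{\beta_e}{\tau_e}\sin2\pi\tau_et .$$
The derivative of this function is $2\pi(R(t)-1)$. Hence $V(\Phi)=2\pi\int_0^1|R-1|\le4\pi$.

*Step 3. Bound $\Phi$ from below.* Put $z_i=\sin^2\pi x_it$. The two vectors $e$ that are nonzero only at $i$ together contribute
$$\frac{z_i}{x_i\,|\sin\pi x_i\alpha|}\ \ge\ \frac1\pi\cdot\frac{y_i}{x_i}\,z_i .$$

Now fix $i<l$, let $\delta=l-i$, and consider the vectors $e$ with first and last nonzero indices $i$ and $l$. Their values $|\beta_e|$ sum to $2^{\delta-1}$. Each of them has
$$\sin^2\pi\tau_et\le\Big(\sum_{j=i}^l|\sin\pi x_jt|\Big)^2\le(\delta+1)\sum_{j=i}^lz_j .$$
For a given $\delta$, an index $j$ lies in at most $\delta+1$ intervals $[i,l]$. By (5), all terms with $l>i$ have total absolute value at most
$$\sum_jz_j\sum_{\delta\ge1}(\delta+1)^2\,2^{\delta-1}\cdot\frac4{128^\delta}\ \le\ \sum_jz_j\sum_{\delta\ge1}\frac2{16^\delta}\ =\ \frac2{15}\sum_jz_j .$$

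Let $a_i=\lfloor y_i/x_i\rfloor\ge1$. Since $\frac1\pi-\frac2{15}>\frac16$,
$$\Phi(t)\ \ge\ \frac16\sum_ia_iz_i\ \ge\ 0. \tag{6}$$

*Step 4. Count the small values.* Let
$$f(t)=\prod_i(1-z_i/2)^{a_i}.$$
For $0\le z\le1$ we have $1-z/2\ge2^{-z}$. So (6) gives $f\ge2^{-6\Phi}$.

We claim that a factor with exponent $a$ has mean at most $(a+1)^{-1/4}$. For $a\le2$ its mean is at most $3/4<3^{-1/4}$. For $a\ge3$ let $J$ be a binomial random variable with parameters $a$ and $\frac12$. The factor has the form
$$\Big(\frac{1+\cos^2\pi xt}2\Big)^a=\mathbf E\,\cos^{2J}\pi xt .$$
The mean of $\cos^{2j}\pi xt$ is $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. So the mean of the factor is at most
$$\Big(\mathbf E\,\frac1{J+1}\Big)^{1/2}\le\Big(\frac2{a+1}\Big)^{1/2}\le(a+1)^{-1/4}.$$
This proves the claim.

The frequencies in the expansion of $f$ have the form $\sum e_ix_i$ with integers $|e_i|\le a_i$. Note that $a_ix_i\le y_i$. By (4), such a sum vanishes only when every $e_i$ is zero. So the mean of $f$ is the product of the means of its factors, and is at most
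$$\prod_i(y_i/x_i)^{-1/4}\le B^{-1/60}.$$

Every frequency has absolute value at most $\sum y_i<2B$. So the average of $f$ over the points $b/B$ is the sum of its Fourier coefficients at $0$, $B$ and $-B$. Since $f\ge0$, no coefficient exceeds the mean in absolute value. Thus
$$\sum_{b=0}^{B-1}f(b/B)\le3B^{59/60}.$$
A point with $\Phi<(\lg B)/720$ has $f>B^{-1/120}$. There are at most $3B^{119/120}$ such points. ∎

### 4.3. Counting the slopes.

Let $\alpha\in(0,1)$ be any real number. We first replace it by a fraction with denominator at most $2n$.

The cost of a matching has the form $x+y\alpha$, for integers $x,y$ with $0\le y\le n/2$. Therefore the signs of the numbers $x+y\alpha$, for integers $x,y$ with $|y|\le n$, determine which matchings are optimum. They also determine which of the differences
$$s_{k+1}-s_k=C(k+1)-2C(k)+C(k-1)$$
vanish. If $\alpha$ is not a fraction with denominator at most $n$, it lies strictly between two consecutive such fractions. Replacing $\alpha$ by their mediant preserves all these signs, and hence preserves $\sigma$.

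So assume $\alpha=A/B$ in lowest terms, with $B\le2n$. If $B\le\sqrt n$ then (2), applied to the costs $0,A,B$, gives $\sigma=O(n^{3/4})$. Otherwise take $\Phi$ from Lemma 4.2 and let $L=\lceil\sqrt{\lg n}\,\rceil$. All slopes are multiples of $1/B$. Divide them into three classes.

(i) Slopes greater than $L$. By (1) there are at most $n/(2L)$.

(ii) Slopes $s\le L$ with $\Phi(s)\ge(\lg B)/720$. Since $\Phi\ge0$, Lemma 4.1 shows that there are $O(nL/\log B)=O(n/L)$.

(iii) The other slopes $s\le L$. By Lemma 4.2 they take at most $3(L+1)(2n)^{119/120}=O(n/L)$ distinct values.

Adding the three counts proves the upper bound.

**Theorem 4.1.** A bipartite graph with $n\ge2$ vertices and at most three distinct real costs has $O(n/\sqrt{\log n})$ distinct slopes. The implied constant is absolute. ∎

Together with (2), the remark that follows it, and Theorem 3.1, this establishes Figure 1.

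**Corollary 4.1.** For $d\ge2$, $n\ge2$ and $N\ge1$, $S_d(n,N)=\Theta(h_d(n,N))$, with absolute constants. This is the worst-case number of rounds of Gabow's nonscaling algorithm for complete bipartite matching. ∎

## 5. Arbitrary algorithms for the profile.

Consider the problem of computing the numbers $C(0),\dots,C(\nu)$ by any method, for integral costs bounded by a polynomial in $n$. No matchings need be output. This section shows that the problem is as hard as answering $\Theta(h_d(n,N))$ reachability questions.

We begin with the upper bounds, which are routine. The profile can be found from $O(\sigma\log n)$ of its values, by a bisection in the spirit of Eisner and Severance (1976). Given $C$ at the ends of an interval, evaluate it at the middle. If the three points are collinear, convexity shows that $C$ is linear on the interval. Otherwise recur on both halves. At each level fewer than $\sigma$ intervals are split, since each has a change of slope in its interior.

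One value $C(k)$ is a minimum cost flow problem. With polynomially bounded integral data this takes $m^{1+o(1)}$ randomized time (Chen et al., 2022). So, if there are no isolated vertices, the profile can be found in time $m^{1+o(1)}h_d(n,N)$.

In the communication model, two players know the vertices and each holds some of the edges with their costs. Blikstad et al. (2022, Theorems 1.1 and 1.2) solve bipartite cardinality matching, and maximum cost perfect bipartite $b$-matching with polynomially bounded integral data, using $O(n\log^2n)$ bits. To obtain $C(k)$, give each edge the value $N-c(e)$. For $i=1,2$ add a vertex of demand $|V_i|-k$, joined to all of $V_i$ by edges of value 0. So $O(n\,h_d(n,N)\log^3n)$ bits suffice for the profile.

The lower bounds use costs to make a sequence of queries occur in a fixed order. This idea comes from lower bounds for dynamic problems (Roditty and Zwick, 2004; Abboud and Vassilevska Williams, 2014; Dahlgaard, 2016; Probst Gutenberg et al., 2020). The counter of Section 3 imposes the order with only $d$ costs.

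**Lemma 5.1.** Take $W$, the ladder and $h$ from Lemma 3.3. Let $D$ be a directed graph with $O(n)$ vertices, and let $(x_i,y_i)$, $1\le i\le h/2$, be pairs of distinct vertices of $D$. There is a bipartite graph with $O(n)$ vertices and costs in $W$ whose profile tells, for each $i$, whether $x_i$ reaches $y_i$. It has one edge for each arc of $D$, and $O(n)$ other edges that do not depend on the arcs. It can be built in linear time.

**Proof.** First define a graph $H$ with all costs zero. As in Section 4 of (Gabow, 1984), a vertex $z$ of $D$ gives vertices $z'\in V_1$, $z''\in V_2$ and an edge $z'z''$. An arc $zw$ gives an edge $z'w''$. Add vertices $a_1,\dots,a_h\in V_1$ and $b_1,\dots,b_h\in V_2$. For each $i$ add the four edges
$$a_{2i-1}b_{2i},\qquad a_{2i}b_{2i-1},\qquad a_{2i}x_i'',\qquad y_i'b_{2i}.$$
Then $H$ has a complete matching, say of $\mu$ edges. Let $H_k$ be $H$ with $a_1,\dots,a_k,b_1,\dots,b_k$ deleted.

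We claim that $H_{2i-1}$ has a complete matching if and only if $x_i$ reaches $y_i$. For $j>i$ the vertices $a_{2j-1}$ and $b_{2j-1}$ have degree one, so they must be matched to $b_{2j}$ and $a_{2j}$. The vertices $a_{2i}$ and $b_{2i}$ must be matched to $x_i''$ and $y_i'$. The rest of a complete matching is a bijection from $V(D)-y_i$ to $V(D)-x_i$ that sends each vertex to itself or along an arc. Iterating it from $x_i$ repeats no vertex, and so leads to $y_i$. Conversely a simple path from $x_i$ to $y_i$ gives such a bijection.

Form $G$ by adding two copies of the counter $Q$ to $H$. In the first copy identify each $u_j$ with $a_j$. In the second identify each $v_j$ with $b_j$.

Suppose a matching has $k_1$ and $k_2$ edges in the two copies. It has at most $\mu-\max(k_1,k_2)$ edges in $H$, and so at most $\mu+\min(k_1,k_2)$ edges in all. Thus a matching with $\mu+k$ edges has $k_1,k_2\ge k$. By Lemma 3.1,
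$$C(\mu+k)\ge2(k^2+2Bk)\qquad(0\le k\le h),$$
with equality if and only if $H_k$ has a complete matching. (These values of $C$ are defined, since $H_h$ has a complete matching.)

In particular $C(\mu)=0$ and $s_{\mu+1}\ge2B$. By convexity all later slopes are at least $2B$. So Lemma 3.2 applies, and the profile of $G^*$ gives every value $C(\mu+k)$. The size of $G^*$ follows from (3). ∎

The *$k$-Cycle Hypothesis* (see Probst Gutenberg et al., 2020) states that for every $\varepsilon>0$ there is a constant $k$ such that no algorithm detects a cycle of length $k$ in a directed graph with $m$ arcs in $O(m^{2-\varepsilon})$ time. The model is the word RAM, and we take the hypothesis to cover randomized algorithms.

**Theorem 5.1.** Fix $d\ge2$ and $a\ge0$, and let $N=\lceil n^a\rceil$. Consider bipartite graphs with no isolated vertices and at most $d$ distinct integral costs in $[0,N]$. The profile can be computed in randomized time $m^{1+o(1)}h_d(n,N)$. Under the $k$-Cycle Hypothesis it cannot be computed in time $O(m^{1-\varepsilon}h_d(n,N))$ for any $\varepsilon>0$, even when $m=O(n)$.

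**Proof.** Only the lower bound remains. Suppose such an algorithm exists. Fix $k$, and take a directed graph with $m_0$ arcs and no isolated vertices.

Following Alon, Yuster and Zwick (1995), color the vertices at random with the residues modulo $k$. Keep only the arcs from each color to the next. Split each vertex of color 0 into a vertex $x_i$ with its outgoing arcs and a vertex $y_i$ with its incoming arcs. If some $x_i$ reaches $y_i$, the original graph has a $k$-cycle. If it has a $k$-cycle, this event has probability at least $k^{-k}$.

Add isolated vertices so that the new directed graph has at least $m_0$ vertices. Take $h$ from Lemma 3.3 with parameters $m_0$ and $\lceil m_0^a\rceil$. Divide the pairs into $O(m_0/h)$ groups of $h/2$, repeating a pair if necessary. Apply Lemma 5.1 to each group.

Each resulting graph has $\Theta(m_0)$ vertices and edges. It has at least $m_0$ vertices, so its costs are in the allowed range. Building it and computing its profile takes time $O(m_0+m_0^{1-\varepsilon}h)$. Since $h=\Omega(\sqrt{m_0})$, the total time is $O(m_0^{3/2}+m_0^{2-\varepsilon})$, apart from a logarithmic factor for reducing the error probability. The exponent does not depend on $k$. This contradicts the hypothesis. ∎

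For communication, let $D$ have vertices $x_i,y_i$ for $i\le h/2$ and $z_j$ for $j\le n$. Let the players hold sets $X$ and $Y$ of pairs $(i,j)$. The first player has arc $x_iz_j$ when $(i,j)\in X$. The second has arc $z_jy_i$ when $(i,j)\in Y$. Then some $x_i$ reaches $y_i$ exactly when $X$ and $Y$ intersect.

The players can form the graph of Lemma 5.1 without communicating. Deciding disjointness of subsets of an $r$-element set takes $\Omega(r)$ bits, even with randomization and error probability $\frac13$ (Kalyanasundaram and Schnitger, 1992). Here $r=nh/2$. Dividing $n$ by a constant gives an unconditional bound.

**Theorem 5.2.** Let $d\ge2$ and let $N$ be bounded by a polynomial in $n$. Consider bipartite graphs with $n$ vertices and at most $d$ distinct integral costs in $[0,N]$, with the edges divided between two players. The bounded-error communication complexity of the profile is $\Omega(n\,h_d(n,N))$ and $O(n\,h_d(n,N)\log^3n)$. ∎

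A single cardinality takes only $O(n\log^2n)$ bits. So in this model no method saves more than logarithmic factors, in the worst case, over solving a separate matching problem for each round.

## 6. 0-1 network flow.

Consider a network with $m$ arcs of capacity one, nonnegative costs, source $s$ and sink $t$. Its profile gives the minimum cost of a flow of each integral value $v$. This section transfers Corollary 4.1 to such networks.

Since costs are nonnegative, we may assume that there are no loops, no arcs into $s$ and no arcs out of $t$. Build a bipartite graph as follows. Each arc $e$ gives vertices $e'\in V_1$ and $e''\in V_2$, joined by an edge of cost 0. Let $M$ be the matching formed by these edges. If the head of $e$ is the tail of $f$, add an edge $e'f''$ of cost $c(f)$. For each arc $f$ leaving $s$, join a new vertex of $V_1$ to $f''$ at cost $c(f)$. For each arc $e$ entering $t$, join $e'$ to a new vertex of $V_2$ at cost 0. There are at most $4m$ vertices.

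A set of $v$ arc-disjoint paths from $s$ to $t$ gives a matching of $m+v$ edges with the same cost. Conversely, the symmetric difference of $M$ and a matching of $m+v$ edges contains $v$ disjoint augmenting paths. They give a flow of value $v$ with no greater cost. So the profile of the network is $v\mapsto C(m+v)$, and the upper bounds carry over. The reduction introduces the cost 0, so we count only the positive costs of the network.

For the lower bounds, recall that the graphs of Theorem 3.1 are sparse and that $0\in W$. Direct their edges from $V_1$ to $V_2$, and attach a source and a sink by arcs of cost 0. This does not change the profile.

**Theorem 6.1.** Let $d\ge2$. Consider 0-1 networks with at most $m$ arcs and integral costs in $[0,N]$, taking at most $d-1$ distinct positive values. The largest number of distinct slopes in the profile of such a network is $\Theta(h_d(m,N))$. ∎

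Thus for $N\ge m$, one, two and three positive costs give $\Theta(\sqrt m)$, $\Theta(m/\sqrt{\log m})$ and $\Theta(m)$ slopes, respectively.

## 7. Conclusion.

On bipartite graphs, Gabow's bound on the number of rounds is tight for every $N$ with four distinct costs. With three costs it can be improved exactly when $N$ grows faster than $n/\log n$, and by a factor of at most $O(\sqrt{\log n})$. The same quantities govern every algorithm for the profile, conditionally for time on sparse graphs and unconditionally for communication.

Three questions remain. Lemma 4.1 uses bipartite dual variables, and we do not know whether Theorem 4.1 holds for general graphs. The costs $0,1,B$ allow only $O(n^{3/4})$ rounds while consecutive Fibonacci numbers attain the maximum, so it would be interesting to find the worst case for each ratio $\alpha$ in terms of its continued fraction. Finally, Theorem 5.1 does not determine the time needed on dense graphs.
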